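# Approximating single row facility layout with asymmetric clearances

Claude

*Autonomous unpublished manuscript*

**Keywords:** Combinatorial optimization; Single row facility layout; Clearances; Approximation algorithms; Inapproximability

**Abstract.** In the single row facility layout problem with clearances, the space left between two adjacent facilities depends on the two facilities and on their order. Such clearances are known not to increase the asymptotic time needed to explore the standard local search neighborhoods. We ask how they affect the solution quality that can be guaranteed in polynomial time. For $n$ facilities whose clearances satisfy the triangle inequality but need not be symmetric, we give a deterministic polynomial-time algorithm with approximation ratio $O(n\log^3 n)$. We also show that, unless P = NP, no polynomial-time algorithm achieves ratio $n^{1-\varepsilon}$ on this class for any fixed $\varepsilon>0$. The lower bound holds even for unit lengths, two clearance values, and flows that form a tree.

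## 1. Introduction

The *single row facility layout problem* (SRFLP) asks for an ordering of facilities on a line that minimizes the total cost of moving material between them. Let $V=\{1,\dots,n\}$ be the set of facilities. Facility $u$ has length $L_u>0$, and the flow between $u$ and $v$ is $w_{uv}=w_{vu}\ge 0$. If $v$ is placed immediately to the right of $u$, a clearance $\gamma_{uv}\ge 0$ is left between them. Following Palubeckis (2015), we allow $\gamma_{uv}\ne\gamma_{vu}$. The task is to find a permutation $p$ of $V$ minimizing

$$F(p)=\sum_{u<v} w_{uv}\,d^p_{uv}, \tag{1}$$

where, for $k<l$,

$$d^p_{p(k)p(l)}=d^p_{p(l)p(k)}=\sum_{j=k}^{l-1}\tau_{p(j)p(j+1)},\qquad \tau_{uv}=L_u/2+\gamma_{uv}+L_v/2. \tag{2}$$

We denote the minimum by $F^*$. An algorithm has *ratio* $\beta$ if it always returns a permutation $p$ with $F(p)\le\beta F^*$.

The problem goes back to Simmons (1969). Exact methods are compared by Hungerländer and Rendl (2013), and recent heuristics are reviewed by Pammer and Sinnl (2025). Most of this work assumes a constant clearance, which can be absorbed into the lengths. Unequal clearances were advocated for manufacturing applications by Solimanpur, Vrat, and Shankar (2005). Palubeckis (2015) showed that the interchange and insertion neighborhoods can be explored in $O(n^2)$ time for an arbitrary clearance matrix. He remarked that this generality causes no essential difficulty for his approach.

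Approximation guarantees are known for several special cases. With equal lengths and no clearances, the SRFLP is the minimum linear arrangement problem, which admits ratio $O(\sqrt{\log n}\log\log n)$ (Charikar, Hajiaghayi, Karloff, & Rao, 2010; Feige & Lee, 2007). If $\tau$ is a symmetric metric and all flows are equal, a constant ratio is possible (Dhamdhere, Gupta, & Ravi, 2006). For a symmetric metric and arbitrary flows, ratio $O(n)$ follows from the line embedding of Matoušek (1990). If $\tau$ is an asymmetric metric and the only flows are unit flows to a facility that is forced to come first, we obtain the directed latency problem. It admits ratio $O(\log n)$ (Friggstad, Salavatipour, & Svitkina, 2013), and a constant ratio in quasi-polynomial time (Friggstad & Swamy, 2019). A polynomial inapproximability factor is known for a related objective, the maximum distortion of a line embedding (Bădoiu, Chuzhoy, Indyk, & Sidiropoulos, 2005).

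We ask what ratio can be guaranteed in the full model, with arbitrary flows and asymmetric clearances. Some restriction is needed, as the argument of Sahni and Gonzalez (1976) shows. Given a graph, take unit lengths and flows, clearance $0$ on edges, and clearance $M$ on non-edges. Then $F^*\le n^3$ if the graph has a Hamiltonian path, and $F^*\ge M$ otherwise. So even ratio $2^n$ is NP-hard to achieve. We therefore assume that

$$\gamma_{uv}\le\gamma_{uz}+L_z+\gamma_{zv}\qquad\text{for all distinct } u,z,v. \tag{3}$$

In words, two facilities cannot be brought closer together by putting a third one between them. Condition (3) is exactly the triangle inequality for $\tau$, and it follows from the triangle inequality for $\gamma$.

Under (3), we give a polynomial-time algorithm with ratio $O(n\log^3 n)$ (Proposition 7). We also prove that ratio $n^{1-\varepsilon}$ is impossible in polynomial time unless P = NP (Proposition 3). Thus linear arrangement and directed latency both admit logarithmic ratios, but their common generalization does not even admit $n^{0.99}$. We know of no earlier polynomial lower bound for this model, and of no earlier polynomial-time algorithm whose ratio depends on $n$ alone.

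Section 2 introduces notation and an example showing the obstacle caused by asymmetry. Section 3 proves the lower bound, and Section 4 presents the algorithm. Section 5 concludes. Two proofs are deferred to Appendix A.

## 2. Preliminaries

We assume that $n\ge2$, that all data are integers, and that some flow is positive. Then $\tau_{uv}\ge1$ for $u\ne v$, and $F^*\ge1$.

For a permutation $p$, let $x_p(u)$ be the coordinate of the centroid of $u$, so that $d^p_{uv}=|x_p(u)-x_p(v)|$. For $U\subseteq V$, let $\operatorname{span}_p(U)$ be the largest distance between two members of $U$.

We use the cut form of the objective function (Palubeckis, 2015, Proposition 1):

$$F(p)=\sum_{j=1}^{n-1}c_j\,\tau_{p(j)p(j+1)}, \tag{4}$$

where $c_j$ is the total flow between the first $j$ facilities and the others. The next observation turns a bound on the span of a set into information about its order.

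**Proposition 1.** *Suppose that (3) holds and $\operatorname{span}_p(U)\le D$. If $u,v\in U$ are distinct and $\tau_{uv}>D$, then $v$ precedes $u$ in $p$.*

**Proof.** If $u$ preceded $v$, then (2) and the triangle inequality for $\tau$ would give $d^p_{uv}\ge\tau_{uv}>D$. □

In the symmetric case, the ratio $O(n)$ is obtained by comparing a layout with the lower bound $\sum_{u<v} w_{uv}\tau_{uv}$. The corresponding bound in the asymmetric case can be arbitrarily weak.

**Example 1.** Take four facilities $a,a',b,b'$ of unit length and a large integer $K$. Let $\gamma_{aa'}=\gamma_{bb'}=0$. Let the clearance from a primed facility to an unprimed one be $K^2$, and let all other clearances be $K$. The triangle inequality holds. The nonzero flows are $w_{aa'}=w_{bb'}=K$ and $w_{ab}=1$.

The numbers $y_{uv}=\min(\tau_{uv},\tau_{vu})$ form a metric, and $\sum_{u<v}w_{uv}y_{uv}=3K+1$. Nevertheless, $F^*\ge K^2$. If a primed facility immediately precedes an unprimed one, then a clearance $K^2$ is crossed by positive flow. Otherwise $a$ and $b$ occupy the first two positions, and the first term of (4) is at least $K^2$.

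## 3. Coloring-based lower bound

We rely on the following theorem of Zuckerman (2007): for every $\eta>0$, it is NP-hard to approximate the chromatic number of an $N$-vertex graph within a factor of $N^{1-\eta}$.

Our reduction represents color classes by chains of a preorder. A related encoding of coloring by directed paths appears in Beerenwinkel, Beretta, Bonizzoni, Dondi, and Pirola (2015). We apply the encoding to a power of the graph, a standard device in this area (see Feige & Kilian, 1998). Here the purpose of the power is to keep the number of facilities close to the number of objects being colored.

Let $G$ be a graph with vertices $1,\dots,N$, and let $q$ be a fixed positive integer. An *item* is a tuple $a=(a_1,\dots,a_q)$ of vertices. There are $Q=N^q$ items. Number the pairs $(i,e)$, where $1\le i\le q$ and $e$ is an edge of $G$, by distinct positive integers. We create the following facilities, each with a *rank* and a *label*:

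- one *hub*, with rank 0 and label 0;
- for each item $a$, a *head*, with rank 0 and label 0;
- for each item $a$, each $i$, and each edge $e$ incident with $a_i$, a facility $(a,i,e)$, whose rank is the number of $(i,e)$ and whose label is $a_i$.

The number $n$ of facilities satisfies

$$Q<n\le 2qN^{q+1}. \tag{5}$$

Write $u\preceq v$ if $u$ has smaller rank than $v$, or if $u$ and $v$ have the same rank and the same label. Put $\gamma_{uv}=0$ if $u\preceq v$, and $\gamma_{uv}=M:=2n^5$ otherwise. Since $\preceq$ is transitive, $\gamma$ satisfies the triangle inequality.

All lengths equal 1. The flow between the hub and each head is 1. The flow between the head of $a$ and each facility $(a,i,e)$ is $n^3$, and we call these flows *heavy*. All other flows are zero.

**Proposition 2.** *Let $\chi$ be the chromatic number of $G$. Then $F^*\le Q\chi^qM$. Moreover, given $p$ with $F(p)\le\beta F^*$, where $1\le\beta\le n$, one can find in polynomial time an independent set of $G$ of size at least $N/\big(\chi(6\beta)^{1/q}\big)$.*

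**Proof.** Call two consecutive facilities with clearance $M$ a *break*. The breaks divide a layout into *runs*. By transitivity, any two facilities in a run are comparable under $\preceq$.

Fix a proper $\chi$-coloring of $G$, and classify the items by the tuple of colors of their coordinates. There are $\chi^q$ classes. If $a$ and $b$ are in the same class, then facilities $(a,i,e)$ and $(b,i,e)$ have equal labels, since otherwise $e$ would join two vertices of the same color. Hence the facilities of one class, sorted by rank, contain no break.

Place the hub first and then the sorted classes one after another. This layout has at most $\chi^q-1$ breaks. There are fewer than $n$ heavy flows, and each travels a distance less than $n$. Therefore

$$F^*\le n^5+Q\big(n+(\chi^q-1)M\big)\le Q\chi^qM.$$

Now suppose that $F(p)\le\beta F^*$. Since $\chi^q\le Q<n$, we have $F(p)<n^3M$. By (4), no heavy flow crosses a break, so all facilities of an item lie in one run.

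For a run and an index $i$, consider the set of $i$-th coordinates of the items in that run. This set is independent in $G$. Indeed, if $e=\{a_i,b_i\}$ were an edge, then $(a,i,e)$ and $(b,i,e)$ would be incomparable. We output the largest of these sets and denote its size by $s$. Every run contains at most $s^q$ items.

Let $k_1\le\dots\le k_Q$ be the numbers of breaks separating the heads from the hub. At most $2k_j+1$ runs lie within $k_j$ breaks of the hub, so $j\le(2k_j+1)s^q$. Consequently,

$$\beta Q\chi^q\ \ge\ \frac{F(p)}{M}\ \ge\ \sum_{j=1}^Q k_j\ \ge\ \frac{Q^2}{4s^q}-\frac Q2 .$$

Since $\beta\chi^q\ge1$, this gives $s^q\ge Q/(6\beta\chi^q)$. □

**Proposition 3.** *Let $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm for the SRFLP has ratio $n^{1-\varepsilon}$. This holds even if all lengths are 1, the clearances take only the values $0$ and $2n^5$ and satisfy the triangle inequality, and the nonzero flows take only the values $1$ and $n^3$ and form a tree of depth at most two.*

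**Proof.** Suppose that such an algorithm exists. Take $q=\lceil2/\varepsilon\rceil$ and $\beta=n^{1-\varepsilon}$. The construction has polynomial size, and (5) gives

$$(6\beta)^{1/q}\le(12q)^{1/q}N^{(1+1/q)(1-\varepsilon)}\le12N^{1-\varepsilon/2}.$$

Proposition 2 applies to every nonempty induced subgraph of $G$. In each of them, it finds an independent set containing at least a fraction $1/(12\chi N^{1-\varepsilon/2})$ of the vertices. By repeatedly removing such sets, we color $G$ with $O(\chi N^{1-\varepsilon/2}\log N)$ colors. For large $N$ this is at most $\chi N^{1-\varepsilon/3}$, so Zuckerman's theorem implies P = NP. □

The objective values of these instances are polynomially bounded integers. Interchange-based and insertion-based local search therefore terminate on them in polynomial time. Hence Proposition 3 also covers any polynomial-time construction heuristic followed by these searches.

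## 4. Decomposition-based approximation algorithm

Throughout this section we assume (3). Put

$$\nu=\lfloor\log_2n\rfloor+1,\qquad R=n\max_{u\ne v}\tau_{uv}.$$

The algorithm works with a budget $Z>0$ and a vector $y=(y_{uv})$ of tentative distances, indexed by unordered pairs of facilities, such that

$$0\le y_{uv}\le R,\qquad \sum_{u<v}w_{uv}y_{uv}\le Z. \tag{6}$$

Given $y$, we either construct a layout of cost $O(n\nu^3)Z$, or find a linear inequality that holds for every distance vector $d^p$ and is violated by $y$. This round-or-cut use of the ellipsoid method follows Carr, Fleischer, Leung, and Phillips (2000).

The layout is built recursively. A subproblem is a set $U$ whose members appear, on the evidence of $y$, to lie within distance $r$ of each other. We act only on the much weaker hypothesis that the span of $U$ is at most

$$D(U,r)=18\nu|U|r. \tag{7}$$

By Proposition 1, this hypothesis fixes the order of certain pairs, and these orders lead to further hypotheses at smaller scales. The factor $|U|$ in (7) allows any resulting contradiction to be expressed by one violated linear inequality. We can afford this factor because each set is divided into at most three groups, so only two junctions pay for it.

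### 4.1. Splitting a set of facilities

Let $m=|U|\ge2$, and let $H(U,r)$ be the complete digraph on $U$ with the following arc lengths. If $\tau_{uv}>D(U,r)$, the arc $(u,v)$ is called *free* and has length 0. Otherwise it has length $y_{uv}$. We write $\operatorname{dist}$ for shortest path distances in $H(U,r)$. By Proposition 1, every free arc points from right to left in any layout with $\operatorname{span}_p(U)\le D(U,r)$.

A facility $u\in U$ is *central* if each of the sets

$$\{v\in U:\operatorname{dist}(u,v)\le r/4\},\qquad\{v\in U:\operatorname{dist}(v,u)\le r/4\} \tag{8}$$

has more than $m/2$ members.

The procedure below removes *balls* from a shrinking set $S$. For $B\subseteq S$, let $\operatorname{cut}(B)$ be the total flow between $B$ and $S\setminus B$. Let $\operatorname{vol}(B)$ be $Z/n$ plus the sum of $w_{uv}y_{uv}$ over the pairs in $S$ that meet $B$. For a removed ball, both quantities refer to the moment of its removal. Distances and centrality are computed once, in $H(U,r)$.

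**SPLIT**$(U,r)$

1. Set $S:=U$. Start with an empty left list and an empty right list.
2. While $S$ contains a facility $z$ that is not central, do the following:
   - 2.1. If the first set in (8) for $u=z$ has at most $m/2$ members, put $f(v):=\operatorname{dist}(z,v)$ (the *outward* case). Otherwise put $f(v):=\operatorname{dist}(v,z)$ (the *inward* case).
   - 2.2. Among the sets $B_\rho=\{v\in S:f(v)\le\rho\}$, $0\le\rho\le r/4$, choose a set $B$ with $\operatorname{cut}(B)\le(4\nu/r)\operatorname{vol}(B)$.
   - 2.3. In the outward case, put $B$ at the end of the left list. In the inward case, put it at the beginning of the right list. Set $S:=S\setminus B$.
3. Let $P_1,P_2,\dots$ be the left list, followed by $S$, followed by the right list. Let $j$ be the least index with $|P_1|+\dots+|P_j|>m/2$. Return the nonempty sets among $\bigcup_{i<j}P_i$, $P_j$ and $\bigcup_{i>j}P_i$, in this order. We call them *groups*.

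Step 2 uses known ideas. The choice of radius is the region growing of Garg, Vazirani, and Yannakakis (1996); see Seymour (1995) for directed graphs. The distinction between central and other vertices comes from the directed decomposition of Bernstein, Nanongkai, and Wulff-Nilsen (2022).

**Proposition 4.** *If (6) holds, then SPLIT is well defined and runs in polynomial time. Its output has the following properties.*

*(i) If $u$ lies in an earlier group than $v$, then $\tau_{uv}\le D(U,r)$.*

*(ii) The total flow between different groups is at most $(4\nu/r)\sum_B\operatorname{vol}(B)$, where the sum is over the removed balls.*

*(iii) A group with more than $m/2$ members meets no removed ball, and $\operatorname{dist}(u,v)\le r/2$ for all its members $u,v$.*

The proof is given in Appendix A.

### 4.2. Constructing a layout

The following procedure is started with $U=V$ and $r=R$.

**ARRANGE**$(U,r)$

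1. If $|U|=1$, return the single facility.
2. If $D(U,r)<1$, stop the entire recursion and report failure.
3. Apply SPLIT$(U,r)$. For each group $U'$, call ARRANGE$(U',r)$ if $|U'|\le|U|/2$, and ARRANGE$(U',r/2)$ otherwise.
4. Concatenate the resulting sequences in the order of the groups, and return the result.

Each recursive call reduces either the size or the scale by a factor of at least two. The depth is therefore $O(\log(nR))$. Calls at the same depth involve disjoint sets, so the running time is polynomial.

**Proposition 5.** *If (6) holds and ARRANGE$(V,R)$ returns a permutation $p$, then $F(p)\le1152\,\nu^3nZ$.*

**Proof.** Define the length of a sequence as the sum of $\tau$ over its consecutive pairs. We first show, by induction on the recursion, that a call $(U,r)$ with $|U|=m$ returns a sequence of length at most

$$36\nu mr\log_2(4m). \tag{9}$$

This is clear for $m=1$. Otherwise there are at most two junctions between groups. By Proposition 4(i), they contribute at most $36\nu mr$, that is, $36\nu r$ per facility. A group of size at most $m/2$ contributes at most $36\nu r(\log_2(4m)-1)$ per member. A larger group contributes at most $18\nu r\log_2(4m)$ per member, which is no greater because $\log_2(4m)\ge2$. This proves (9). Since $\log_2(4m)\le\nu+2\le2\nu$, the length is at most $72\nu^2mr$.

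Each pair of facilities is put into different groups in exactly one call. Its distance in $p$ is at most the length of the sequence returned by that call. By Proposition 4(ii), the pairs separated in a call of size $m$ contribute at most

$$288\,\nu^3\,m\sum_B\operatorname{vol}(B) \tag{10}$$

to $F(p)$. Charge the term $Z/n$ of $\operatorname{vol}(B)$ to the facility $z$ around which $B$ was grown. Charge each term $w_{uv}y_{uv}$ to the pair $\{u,v\}$.

In one call, a facility or pair is charged at most once, and only if it meets a removed ball. By Proposition 4(iii), any later call that contains it has size at most $m/2$. So the sizes of the calls in which it is charged sum to at most $2n$. Summing (10) over all calls gives

$$F(p)\le288\,\nu^3\cdot2n\Big(n\cdot\frac Zn+\sum_{u<v}w_{uv}y_{uv}\Big)\le1152\,\nu^3nZ.\qquad\square$$

It remains to deal with failure. The next proposition, proved in Appendix A, is the main step of the analysis. Its constants do not depend on the depth of the recursion, and for this reason the final ratio does not depend on the magnitude of the data.

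**Proposition 6.** *Suppose that (3) and (6) hold and ARRANGE$(V,R)$ fails. Then one can compute in polynomial time a nonnegative rational vector $\theta$ such that*

$$\sum_{u<v}\theta_{uv}\,y_{uv}\le\frac12,\qquad\text{whereas}\qquad\sum_{u<v}\theta_{uv}\,d^p_{uv}\ge1\quad\text{for every permutation }p.$$

*The encoding length of $\theta$ is bounded by a polynomial in the size of the instance, independently of $y$ and $Z$.*

**Example 2.** Take the instance and the vector $y$ of Example 1, with $K\ge2000$. Here $\nu=3$ and $D(V,r)=216r$.

- If $r\ge4(K+1)$, every arc of $H(V,r)$ has length at most $r/4$.
- If $8\le r<4(K+1)$, the arcs from primed to unprimed facilities are free, and all distances are at most 2.
- If $r<8$, all arcs except $(a,a')$ and $(b,b')$ are free, and all distances are 0.

All four facilities are thus central at every scale, and the procedure eventually fails. With suitable tie-breaking, the construction in Appendix A gives the valid inequality

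$$\theta_1\big(d^p_{aa'}+d^p_{bb'}\big)+\theta_2\,d^p_{ab}\ge1,$$

where $\theta_1\le1/108$ and $\theta_2\le1/(108(K+1))$. It says that a heavy pair must be stretched, or else $a$ and $b$ must be much farther apart than $y$ suggests.

### 4.3. The complete algorithm

We use the following form of the ellipsoid method (Grötschel, Lovász, & Schrijver, 1988, Section 6.4). Suppose that a polytope is defined by inequalities of encoding length at most a known bound $\varphi$ and is given by a separation oracle. Then one can find a point in it, or conclude that it is empty, with a number of steps and oracle calls polynomial in $\varphi$ and the dimension.

For $Z>0$, let $\mathcal P_Z$ be the polytope defined by (6) together with all inequalities $\theta\cdot y\ge1$ that Proposition 6 can produce for the given instance.

**APPROX**

1. Set $Z:=1$.
2. Run the ellipsoid method on $\mathcal P_Z$. Process each queried point $y$, and the final point if one is returned, as follows:
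   - 2.1. If $y$ violates (6), answer with a violated constraint.
   - 2.2. Otherwise run ARRANGE$(V,R)$. If it returns a permutation, output that permutation and stop. If it fails, answer with the inequality from Proposition 6.
3. If $\mathcal P_Z$ is declared empty, double $Z$ and go to 2.

**Proposition 7.** *For every SRFLP instance satisfying (3), APPROX runs in deterministic polynomial time and returns a permutation $p$ with*

$$F(p)\le2304\,n\,(\lfloor\log_2n\rfloor+1)^3\,F^*.$$

**Proof.** Until a permutation is found, each answer in Step 2 is a defining inequality of $\mathcal P_Z$ that the queried point violates. The answers are therefore those of a valid separation oracle, and Step 2 takes polynomial time. If the method returns a point of $\mathcal P_Z$, then ARRANGE cannot fail at that point, by Proposition 6. So Step 2 either outputs a permutation or correctly declares $\mathcal P_Z$ empty.

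If $Z\ge F^*$, then $\mathcal P_Z$ contains the distance vector of an optimal permutation. Since $F^*\ge1$, the algorithm stops with $Z\le2F^*$ after polynomially many doublings. Proposition 5 gives the stated bound. □

## 5. Conclusions

Asymmetric clearances leave the complexity of neighborhood exploration unchanged, but they greatly weaken the guarantees available for the SRFLP. Under condition (3), ratio $O(n\log^3n)$ is achievable in polynomial time, while ratio $n^{1-\varepsilon}$ is not unless P = NP. This determines the exponent of $n$ in the best possible ratio.

Both results concern the worst case. We have not optimized the constants or tested APPROX computationally, and we do not know whether its logarithmic factors can be removed. The lower bound depends on asymmetry and does not apply to symmetric clearance matrices.

## Appendix A. Proofs of Propositions 4 and 6

**Proof of Proposition 4.** We first show that the choice in Step 2.2 is possible. Both arcs between $u$ and $v$ have length at most $y_{uv}$, so $|f(u)-f(v)|\le y_{uv}$. Define

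$$g(\rho)=\frac Zn+\int_0^\rho\operatorname{cut}(B_t)\,dt .$$

A pair $\{u,v\}\subseteq S$ is cut by $B_t$ only for $t$ in an interval of length at most $y_{uv}$. If it is cut for some $t\le\rho$, then it meets $B_\rho$. Hence

$$g(\rho)\le\operatorname{vol}(B_\rho)\le(n+1)Z/n.$$

If no radius in $[0,r/4]$ were admissible, we would have $g'(\rho)>(4\nu/r)g(\rho)$ at all but finitely many points of this interval. Then $g(r/4)\ge e^{\nu}Z/n>(n+1)Z/n$, a contradiction.

There are at most $m$ distinct sets $B_\rho$ to test. Each contains $z$, so Step 2 is repeated at most $m$ times. The running time is therefore polynomial.

(i) Suppose that $B=B_\rho$ is removed in the outward case. It is placed before all of $S\setminus B$. A free arc $(u,v)$ with $u\in B$ and $v\in S\setminus B$ would give $\operatorname{dist}(z,v)\le\operatorname{dist}(z,u)\le\rho$, which is impossible.

In the inward case, $B$ is placed after all of $S\setminus B$. A free arc $(u,v)$ with $u\in S\setminus B$ and $v\in B$ would give $\operatorname{dist}(u,z)\le\operatorname{dist}(v,z)\le\rho$, which is again impossible. Thus no free arc leads from a set $P_i$ to a later one, and (i) follows.

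(ii) Two facilities in different groups lie in different sets $P_i$. Their flow is counted in $\operatorname{cut}(B)$ for the first removed ball $B$ that contains one of them. Summing the inequalities of Step 2.2 gives (ii).

(iii) By the choice of $j$, each of the two unions in Step 3 has at most $m/2$ members. By Step 2.1, so does every removed ball. A larger group must therefore be the final set $S$, all of whose members are central. For central $u$ and $v$, the first set in (8) for $u$ meets the second set in (8) for $v$. Hence $\operatorname{dist}(u,v)\le r/2$. □

**Proof of Proposition 6.** Let $(U_1,r_1)=(V,R),\ (U_2,r_2),\dots,(U_t,r_t)$ be the chain of nested calls that ends in the failure. Write $m_i=|U_i|$, $D_i=D(U_i,r_i)$ and $H_i=H(U_i,r_i)$. Thus $m_t\ge2$ and $D_t<1$. For a multiset $E$ of pairs, let $y(E)$ and $d^p(E)$ denote the sums of the corresponding entries.

We will construct multisets $E_1,\dots,E_t$ with two properties. First, for every permutation $p$ and every $i$,

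$$\operatorname{span}_p(U_j)\le D_j\ \text{ for all }j<i\quad\Longrightarrow\quad\operatorname{span}_p(U_i)\le d^p(E_i). \tag{11}$$

Second,

$$\sum_{i=1}^t\frac{y(E_i)}{m_ir_i}\le9\nu. \tag{12}$$

These properties suffice. Define $\theta$ by letting each occurrence of a pair in $E_i$ contribute $1/D_i$ to the coefficient of that pair. By (7) and (12), $\theta\cdot y\le1/2$.

For any permutation $p$, we have $\operatorname{span}_p(U_t)\ge1>D_t$. So there is a least index $i$ with $\operatorname{span}_p(U_i)>D_i$. For this index, (11) gives $d^p(E_i)>D_i$, and hence $\theta\cdot d^p\ge1$.

To construct $E_i$, we distinguish two cases. By Step 3 of ARRANGE, every index falls into exactly one of them.

*Case 1: $i=1$, or $m_i\le m_{i-1}/2$ and $r_i=r_{i-1}$.* There are at most $\nu$ such indices.

If $r_i=R$, let $E_i$ consist of the edges of any spanning path on $U_i$. Then (11) is immediate, and $y(E_i)\le m_ir_i$ by (6).

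If $r_i<R$, let $j<i$ be the last index with $r_{j+1}=r_j/2$. Then $r_i=r_j/2$ and $U_i\subseteq U_{j+1}$. By Proposition 4(iii), every ordered pair in $U_i$ is joined in $H_j$ by a path of length at most $r_i$. Order $U_i$ cyclically and concatenate such paths into a closed walk. Let $E_i$ be the multiset of pairs underlying the non-free arcs of this walk. Then $y(E_i)\le m_ir_i$.

Under the hypothesis of (11), the free arcs of $H_j$ point from right to left in $p$. Follow the walk from the leftmost member of $U_i$ to the rightmost one. Only non-free arcs can increase the coordinate, and together they increase it by at most $d^p(E_i)$. This proves (11).

The indices of Case 1 contribute at most $\nu$ to the sum in (12).

*Case 2: $m_i>m_{i-1}/2$ and $r_i=r_{i-1}/2$.* There may be many such indices, so we draw the sets $E_i$ from a small number of fixed trees.

Let $Y$ be the first set in the chain with $\lfloor\log_2|Y|\rfloor=\lfloor\log_2m_{i-1}\rfloor$. Then

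$$U_{i-1}\subseteq Y,\qquad|Y|<2m_{i-1}<4m_i. \tag{13}$$

At most $\nu$ different sets $Y$ arise in this way. For each of them, fix a minimum spanning tree $T_Y$ of the complete graph on $Y$ with edge lengths $y$. Define

$$E_i=\{e\in T_Y:\ y_e\le r_i\}.$$

To verify (11), assume its hypothesis, and let $a$ and $b$ be the leftmost and rightmost members of $U_i$ in $p$. By Proposition 4(iii), $H_{i-1}$ contains a path from $a$ to $b$ of length at most $r_i$. Take any point $\xi$ between $x_p(a)$ and $x_p(b)$ that is not the coordinate of a centroid.

Some arc $(u,v)$ of the path crosses $\xi$ from left to right. This arc is not free, so $y_{uv}\le r_i$. Since $T_Y$ is a minimum spanning tree, every edge on its path between $u$ and $v$ has length at most $y_{uv}$ and therefore belongs to $E_i$. One of these edges has its ends on opposite sides of $\xi$. Thus the intervals spanned by the pairs of $E_i$ cover $[x_p(a),x_p(b)]$, which proves (11).

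Now fix $Y$ and sum over the indices of Case 2 that use it. Their scales $r_i$ are distinct numbers of the form $R/2^k$. For each edge $e$, the ratios $y_e/r_i$ with $r_i\ge y_e$ therefore sum to at most 2. Using (13), we obtain

$$\sum_i\frac{y(E_i)}{m_ir_i}\ \le\ \frac4{|Y|}\sum_{e\in T_Y}\ \sum_{i:\,r_i\ge y_e}\frac{y_e}{r_i}\ \le\ \frac4{|Y|}\cdot2(|Y|-1)\ <\ 8.$$

The indices of Case 2 thus contribute at most $8\nu$ in total, and (12) follows.

Finally, $t=O(\log(nR))$, and each $E_i$ has at most $n^2$ elements and is computable in polynomial time. Each $D_i$ has the form $18\nu mR/2^k$ with $m\le n$ and $k<t$. This gives the stated bounds on the running time and on the encoding length of $\theta$. □
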